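# Sharp Limits on the Dimension in Estimating the Frequency-Specific Spectral Ratio under Cumulant Summability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency-specific spectral ratio (FS-ratio) of Sundararajan, Frostig and Ombao compares stationary processes of different dimensions. Its consistency was proved for a fixed dimension $d$, assuming that the joint cumulants of the channels are summable. We determine how fast $d$ may grow with the sample size $T$ under this assumption. The frequency band is fixed, channel variances are at least one, and the cumulant bounds do not depend on $d$ and cover at least the first eight orders. The minimax risk is then of exact order $\min\{1,\sqrt{N(d)/T}\}$, for an explicit function $N(d)\ge\sqrt d$ of those bounds. With cumulants bounded up to an even order $q\geq 8$, uniformly consistent estimation is possible if and only if $d=o(T^{2-4/q})$. With all orders bounded, it is possible for $d\le T^{2-\varepsilon}$ and impossible for $d\ge T^2$. If in addition the spectral matrix is well conditioned and the bounds allow factorial growth of the cumulants, the risk is $\min\{1,d^{1/6}/\sqrt T+\sqrt d/T\}$ up to a factor $d^{o(1)}$. One statistic with no tuning parameter attains these rates. Its analysis rests on a sharp inequality that controls the trispectrum by the spectrum and one higher cumulant.

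*AMS subject classification:* 62M15, 62C20. *Keywords:* high-dimensional time series, spectral matrix, cumulants, minimax lower bound.

## 1 Introduction

Multichannel brain recordings are often summarized by latent stationary sources, whose number changes from one epoch or region to another. To compare such summaries, Sundararajan, Frostig and Ombao (2019), henceforth SFO, introduced the FS-ratio
$$
R=\frac{\int_a^b\|f(\omega)\|_F^2\,d\omega}{\int_0^\pi\|f(\omega)\|_F^2\,d\omega},\qquad 0<a<b<\pi ,
$$
where $f$ is the $d\times d$ spectral matrix. They proved that a smoothed periodogram estimates $R$ consistently when $d$ is fixed. Like Eichler (2008), they assumed the cumulant summability condition of Brillinger (1981). Since the purpose of $R$ is to be comparable across dimensions, we ask for which dimensions this condition allows it to be estimated.

Earlier results on related quantities use other assumptions. For independent observations that are linear images of nearly independent coordinates, Bai and Saranadasa (1996) and Chen and Qin (2010) estimate the squared Frobenius norm of a large covariance matrix with vanishing relative error. Fan, Rigollet and Wang (2015) find minimax rates for quadratic functionals of sparse correlation matrices. For high-dimensional time series, Wang and Shao (2020) impose bounds on cumulants summed over all channels, and Chang et al. (2022) study the largest entry of the spectral estimation error under joint strong mixing. Nadin, Krivobokova and Enikeeva (2026) give a minimax test for comparing two univariate Gaussian spectra.

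Brillinger's condition constrains each tuple of channels separately and supplies neither a linear model nor joint mixing. We know of no earlier minimax result for $R$ in growing dimension under this condition alone. Keeping its constants fixed as $d$ grows, we obtain the following.

(i) We find the exact order of the minimax risk for every admissible sequence of constants. When all cumulant orders are bounded, as in SFO, the critical dimension is $T^{2-o(1)}$.

(ii) Bounding the eigenvalues of $f$ does not restore the rate $T^{-1/2}$. When the constants allow factorial growth, a slow drift in connectivity costs a factor $d^{1/6}$, and this exponent is sharp.

(iii) No finite number of cumulant orders gives the range in (i), even for light-tailed channels with a well-conditioned spectrum.

Section 2 states the results and Section 3 constructs the processes behind the lower bounds. Section 4 concludes. All proofs are in the Appendix.

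## 2 Methodology

### 2.1 A cross-segment FS-ratio statistic

We observe $Y_1,\dots,Y_T$ from a zero-mean, strictly stationary process $Y_t=(Y_{1,t},\dots,Y_{d,t})^\top$, with $d\ge2$ and $T\ge3$. Write $\Gamma(u)=EY_{t+u}Y_t^\top$ and $2\pi f(\omega)=\sum_u\Gamma(u)e^{-\mathrm iu\omega}$.

A smoothed periodogram $\hat f$ with bandwidth $h$ has rank $O(Th)$, so $\|\hat f\|_F^2\gtrsim(\operatorname{tr}\hat f)^2/(Th)$. For white noise this is of order $d^2/(Th)$, against a true value of order $d$. We therefore use another statistic. Let $n=\lfloor T/3\rfloor$ and
$$
J_1(\omega)=n^{-1/2}\sum_{t=1}^{n}Y_te^{-\mathrm it\omega},\qquad
J_2(\omega)=n^{-1/2}\sum_{t=2n+1}^{3n}Y_te^{-\mathrm it\omega},
$$
and set, with $0/0=0$,
$$
\tilde R=\frac{\int_a^b|J_1(\omega)^*J_2(\omega)|^2d\omega}{\int_0^\pi|J_1(\omega)^*J_2(\omega)|^2d\omega}.
$$
Removing bias by multiplying nearly independent periodograms is a known device; see Dette, Kinsvater and Vetter (2011).

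### 2.1.1 Theoretical limits for the FS-ratio

For channels $\mathbf j=(j_1,\dots,j_k)$ and times $\mathbf t=(t_1,\dots,t_k)$, let
$$
c_{\mathbf j}(\mathbf t)=\operatorname{cum}(Y_{j_1,t_1},\dots,Y_{j_k,t_k}),\qquad \rho(\mathbf t)=\max_l t_l-\min_l t_l .
$$
Fix $M\ge10$ and a sequence $1=B_2\le B_3\le\dots\le\infty$ with $B_8<\infty$.

**Assumption 1.** Every channel has variance at least one. For each $k\ge2$ with $B_k<\infty$, moments of order $k$ exist and, for every $\mathbf j$,
$$
\sum_{\mathbf t:\,t_k=0}\big(1+\rho(\mathbf t)^2\big)\,|c_{\mathbf j}(\mathbf t)|\le MB_k^{k-2}.\tag{1}
$$

**Assumption 2.** For every $\omega$, the eigenvalues of $2\pi f(\omega)$ lie in $[1/M,M]$.

**Remark 2.1.** When all $B_k$ are finite, (1) is Assumption 1 of SFO with its constants made explicit. Their weights $1+|t_l|^2$ give an equivalent condition, up to a factor depending on $k$. The lower bound on the variances fixes the scale, on which $R$ does not depend.

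Let $\mathcal R_1(d,T)=\inf_{\hat R}\sup E|\hat R-R|$, where the infimum is over all estimators and the supremum is over processes satisfying Assumption 1. Define $\mathcal R_2(d,T)$ likewise under Assumptions 1 and 2. Put
$$
N(d)=\inf_{k\ge4,\ k\text{ even}}B_k^2\,d^{\,k/(2k-4)}\ \ge\ \sqrt d .
$$
Throughout, $c$ and $C$ are positive constants depending only on $a,b,M$ and $B_8$.

**Theorem 2.1.** *For all $d\ge2$ and $T\ge3$,*
$$
c\min\{1,\sqrt{N(d)/T}\}\le\mathcal R_1(d,T)\le C\min\{1,\sqrt{N(d)/T}\}.
$$
*The upper bound is attained by $\tilde R$.*

Thus uniformly consistent estimation is possible exactly when $T/N(d)\to\infty$.

**Example 2.1.** If $B_q<\infty=B_{q+1}$ for an even $q\ge8$, then $N(d)\asymp d^{q/(2q-4)}$ and the condition is $d=o(T^{2-4/q})$. If $B_k\asymp k^\alpha$ with $\alpha\geq0$, then $N(d)\asymp\sqrt d\,(\log d)^{2\alpha}$ and the condition is $d=o(T^2/(\log T)^{4\alpha})$. Whenever all $B_k$ are finite, $N(d)=d^{1/2+o(1)}$.

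Next we consider well-conditioned spectra.

**Theorem 2.2.** *Suppose that $B_k\ge k$ for all $k\ge4$. Then*
$$
c\min\Big\{1,\frac{d^{1/6}}{\sqrt T}+\frac{\sqrt d}{T}\Big\}\le\mathcal R_2(d,T)\le C\min\Big\{1,\frac{d^{1/6}}{\sqrt T}+\frac{N(d)}{T}\Big\}.
$$
*The upper bound is attained by $\tilde R$.*

If all $B_k$ are finite, these bounds agree up to a factor $d^{o(1)}$. They have the same order when $d\le T^{3/2-\varepsilon}$ for a fixed $\varepsilon>0$. With finitely many cumulant orders, $N(d)$ cannot be replaced by $d^{1/2+o(1)}$.

**Theorem 2.3.** *Let $q\ge8$ be even. Suppose that $k\le B_k<\infty$ for $4\le k\le q$ and that $B_{q+1}=\infty$. For every $\varepsilon>0$ and all sufficiently large $d$,*
$$
\mathcal R_2(d,T)\ge c\qquad\text{whenever}\qquad T\le d^{\frac12+\frac1{q+6}-\varepsilon}.
$$
*This holds already for sums of a Gaussian process and a $\{\pm1\}^d$-valued process.*

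For comparison, Theorem 2.2 gives consistency in this class when $T\gg d^{\frac12+\frac1{q-2}}$.

We now state the inequality behind the upper bounds. For an array $A$ with $k$ channel indices and any number of lag indices, let $\|A\|^2$ be $d^{-k}$ times the sum of its squared entries. Define
$$
\nu=\|\Gamma\|^2\ge 1/d,\qquad \kappa_{\mathbf j}(u,v)=\sum_s c_{\mathbf j}(s+u,s,v,0).
$$
The Fourier transform of $\kappa$ is, up to a constant, the trispectrum at $(\omega,-\omega,\lambda,-\lambda)$. It is the non-Gaussian part of the covariance of the periodogram. Condition (1) at order four directly gives $\|\kappa\|\le C$. Higher orders give much more.

**Theorem 2.4.** *Under Assumption 1, for every even $k\ge4$,*
$$
\|\kappa\|\le CB_k^2\,\nu^{\frac12-\frac1{k-2}},
$$
*with $C$ independent of $k$. In particular, $\|\kappa\|\le C\nu N(d)$.*

The last bound is attained up to a constant by Scheme 1 below. The principle that high cumulants constrain low ones goes back to Marcinkiewicz's theorem; see Janson (1988) for a scalar limit theorem of this kind.

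## 3 Least favorable schemes

All four schemes have the form $Y_t=V_t+W_t$ with the same background $V$. Put $\beta_m=\pi^{-1}\int_a^b\cos m\omega\,d\omega$. If $\beta_1=0$, then $b=\pi-a$ and $\beta_2\ne0$. Fix $m\in\{1,2\}$ with $\beta_m\neq0$ and let $\tau=|\beta_m|/2$. The channels of $V$ are independent Gaussian processes with spectral density $(1+\tau\cos m\omega)/2\pi$.

The process $W$ is independent of $V$, stationary, symmetric and serially uncorrelated, with covariance matrix $\Sigma$. Write $\sigma_l=\operatorname{tr}(\Sigma^l)/d$. We only use processes with $\Sigma_{jj}\le1$ and $\sigma_2\le16$. Then $Y$ satisfies the variance condition and (1) for $k=2$. Its higher cumulants are those of $W$, and the odd ones vanish. Assumption 2 holds if $\|\Sigma\|_{\rm op}\le4$.

**Lemma 3.1.** *Take two priors on such processes, with one common value of $\sigma_1$. Suppose that $\sigma_2\le s$ under one and $\sigma_2\ge s+\delta$ under the other. If the two mixture laws of $(W_1,\dots,W_T)$ are within total variation distance $1/2$, then every estimator of $R$ has maximal risk at least $c\delta$.*

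In Schemes 2 and 3, $D$ is the power of two in $(d/2,d]$. We use the Sylvester–Hadamard matrix of order $D$, padded with zeros to size $d\times d$. It is symmetric and has trace zero.

**Scheme 1 (rare synchronous spikes).** Independently over time, $W_t$ is a sum of a Poisson number, with mean $1/N(d)$, of independent vectors $(N(d)/\sqrt d)^{1/2}z$. With probability $x$, $z$ equals $(1,\dots,1)^\top$ times a random sign. Otherwise $z$ is uniform on $\{\pm1\}^d$. This adapts the rare-event argument used for heavy-tailed means (Devroye et al., 2016).

**Scheme 2 (recurring patterns).** Let $v_1,\dots,v_D$ be the nonzero rows of the Hadamard matrix. Independently over $t$ and $i$, draw a Poisson number, with mean $\lambda_i/D$, of copies of $v_i$ with independent random signs. Their total at time $t$ is $W_t$. We perturb the $\lambda_i$ in pairs, as in Paninski (2008).

**Scheme 3 (drifting connectivity).** Let $H$ be the Hadamard matrix divided by $\sqrt D$, and let $L=\lfloor D^{1/3}\rfloor$. Take independent Poisson variables $e_t$ with mean $x/L$, and put $\theta_t=1\{e_t=\dots=e_{t-L+1}=0\}$. Given $\theta$, the $W_t$ are independent with law $N(0,(I+\theta_tH)/4)$. Each covariance moves by only $O(d^{-1/2})$, so (1) permits the movement to last for a time of order $d^{1/3}$.

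**Scheme 4 (a random dictionary).** Let $L=\lceil d^{2/(q+6)-\varepsilon}\rceil$ and $D=\lfloor d/(2L)\rfloor$. The dictionary has $D$ words $(z_{i,1},\dots,z_{i,L})$, whose letters are independent and uniform on $\{\pm1\}^d$. It is drawn once and then held fixed as the parameter of the process.

Mark each time independently with probability $1/(2L)$. A word starts at each mark that has no other mark within distance $L-1$. At each start, choose a word uniformly and write its $L$ letters consecutively, in uniformly random order and with independent random signs. Fill all remaining times with fresh uniform vectors in $\{\pm1\}^d$. The result is $W$.

## 4 Concluding remarks

Under the cumulant condition of SFO with constants independent of $d$, consistent estimation of the FS-ratio extends from fixed dimension to $d=T^{2-\varepsilon}$. No estimator extends it to $d=T^2$.

Scheme 2 also limits their test for equality of spectral matrices. Given two independent epochs satisfying Assumptions 1 and 2, every test of $f_1=f_2$ against $\int_a^b\|f_1-f_2\|_F^2\ge c\min\{d,d^{3/2}/T\}$ has worst-case error probabilities summing to at least $1/2$.

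Two gaps remain under Assumption 2: the factor $N(d)/\sqrt d$ in the second term of Theorem 2.2, and the difference between $1/(q+6)$ and $1/(q-2)$ for finite $q$. We have also treated the stationary sources as observed, so the cost of extracting them is not included.

## Appendix: Proofs

Write $N=N(d)$. Let $\mathcal H$ be the Hilbert space of real matrix sequences $(A(u))_{u\in\mathbb Z}$ with the norm $\|\cdot\|$. We regard arrays such as $\kappa\in\mathcal H\otimes\mathcal H$ as operators on $\mathcal H$, so that $\|\kappa\|$ is the Hilbert–Schmidt norm. We repeatedly use the following fact: if, for each choice of channels, the absolute entries of an array sum over the lags to at most $x$, then its norm is at most $x$.

For an integer $L\ge1$, put $h_t=(1-|t|/L)_+$ and $Z_t=h_tY_t$. Then $\sum_th_t=L$ and $w_0:=\sum_th_t^4\ge L/16$. For $k=2p$ with $B_k<\infty$, define
$$
K_k(u_1,\dots,u_p)=\sum_{t_1,\dots,t_p}\operatorname{cum}(Z_{t_1+u_1},Z_{t_1},\dots,Z_{t_p+u_p},Z_{t_p}),
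$$
with the $k$ channel indices suppressed. By (1),
$$
\|K_k\|\le LMB_k^{k-2}.\tag{2}
$$

**Lemma A.1.** $\|K_4-w_0\kappa\|\le C/L$.

*Proof.* We have $K_4(u,v)=\sum_sw(\mathbf t)c(\mathbf t)$, where $\mathbf t=(s+u,s,v,0)$ and $w(\mathbf t)=\sum_t\prod_{l=1}^4h_{t+t_l}$. For $x_1,\dots,x_4\in[0,1]$,
$$
\sum_lx_l^4-4\prod_lx_l=(x_1^2-x_2^2)^2+(x_3^2-x_4^2)^2+2(x_1x_2-x_3x_4)^2\le16\max_{l,l'}|x_l-x_{l'}|^2 .
$$
Take $x_l=h_{t+t_l}$ and sum over the at most $8L$ values of $t$ that contribute. This gives $0\le w_0-w(\mathbf t)\le32\rho(\mathbf t)^2/L$. Now apply (1). ∎

### Proof of Theorem 2.4

Since $\|\kappa\|\le C$, we may assume that $\nu<96^{-4}$ and $B_k<\infty$. Take $L=\lceil\nu^{-1/4}\rceil$.

*Step 1: reduction to a scalar variable.* For finitely supported vector sequences $x,y$, define
$$
S(x,y)(u)=\sum_tx_{t+u}y_t^\top,\qquad \xi(x,y)(s)=d^{-1}\sum_tx_t^\top y_{t+s}.
$$
Rearranging the sums gives
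$$
\langle S(x,y),S(x',y')\rangle=\langle\xi(x,x'),\xi(y,y')\rangle_{\ell^2}.\tag{3}
$$
Let $Z'$ be an independent copy of $Z$ and put $\mu_l=E|\xi(Z,Z')|_{\ell^2}^l$. This is finite for $l\le k$. By (3),
$$
\mu_2=\|ES(Z,Z)\|^2\le L^2\nu\le4\nu^{1/2}<1 .
$$

For a partition $P$ of $\{1,\dots,k\}$, attach an independent copy of $Z$ to each block. Let $Z^{(i)}$ be the copy attached to the block containing $i$, and set
$$
E_P=E\bigotimes_{l=1}^{k/2}S(Z^{(2l-1)},Z^{(2l)}).
$$
The formula for cumulants in terms of moments reads
$$
K_k=\sum_P(-1)^{|P|-1}(|P|-1)!\,E_P .\tag{4}
$$
Partitions with a singleton contribute zero. Write $\|E_P\|^2$ as the expected inner product of two independent copies of the random tensor. Applying (3) and Cauchy–Schwarz to each factor, and then independence of the blocks, gives
$$
\|E_P\|^2\le\prod_{Q\in P}\mu_{|Q|},\tag{5}
$$
with equality when $P$ has one block.

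*Step 2: the one-block term dominates.* Let $k_0\ge4$ be the largest even integer with $2^{k_0}\le\nu^{-1/4}/6$. Suppose first that $k\le k_0$, so that $2^k\mu_2^{1/2}\le1/3$. Hölder's inequality gives
$$
\mu_l\le\mu_2^{(k-l)/(k-2)}\mu_k^{(l-2)/(k-2)},\qquad 2\le l\le k.\tag{6}
$$
If $\mu_k\ge1$, it follows that the product in (5) is at most $\mu_2^{r-1}\mu_k$ for a partition into $r$ blocks without singletons. The number of partitions into $r$ blocks, multiplied by $(r-1)!$, is at most $r^k\le2^{k(r-1)}$. Hence (4) yields
$$
\mu_k^{1/2}\le\|K_k\|+\mu_k^{1/2}\sum_{r\ge2}(2^k\mu_2^{1/2})^{r-1}\le\|K_k\|+\tfrac12\mu_k^{1/2}.
$$
By (2), $\mu_k^{1/2}\le2LMB_k^{k-2}$. This bound is also true when $\mu_k<1$.

*Step 3: interpolation.* Inserting this bound and $\mu_2\le L^2\nu$ into (6) gives
$$
\mu_4^{1/2}\le2MLB_k^2\,\nu^{\frac12-\frac1{k-2}} .
$$
At order four, (4) and (5) give $\|K_4\|\le\mu_4^{1/2}+3\mu_2\le4\mu_4^{1/2}$. By Lemma A.1, $\|\kappa\|\le C(\mu_4^{1/2}/L+L^{-2})$. Since $L^{-2}\le\nu^{1/2}$, the claim holds for $k\le k_0$.

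By maximality of $k_0$, the quantity $\nu^{-1/(k_0-2)}$ is bounded by an absolute constant. For $k>k_0$, the case $k_0$ therefore gives $\|\kappa\|\le CB_{k_0}^2\nu^{1/2}\le CB_k^2\nu^{1/2-1/(k-2)}$. The final assertion follows from $\nu\ge1/d$. ∎

### A risk bound for $\tilde R$

Let $G_1,G_2\in\mathcal H$ be the sample autocovariance sequences of the two segments, with divisor $n$. Their Fourier transforms are $J_1J_1^*$ and $J_2J_2^*$. Their common mean is $\bar G(u)=(1-|u|/n)_+\Gamma(u)$. Let $\Pi_0$ be the orthogonal projection on $\mathcal H$ that restricts the Fourier transform to $\{a<|\omega|<b\}$. By Parseval's identity,
$$
R=\langle\Gamma,\Pi_0\Gamma\rangle/\nu,\qquad\tilde R=\langle G_1,\Pi_0G_2\rangle/\langle G_1,G_2\rangle .
$$

**Lemma A.2.** *Suppose that Assumption 1 holds and $N\le n$. If $\Lambda\geq0$ satisfies $\langle A,\kappa A\rangle\le\Lambda\nu^2$ for $A=\bar G$ and $A=\Pi_0\bar G$, then*
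$$
E|\tilde R-R|\le C\Big(\frac{d^{1/10}+\sqrt\Lambda}{\sqrt n}+\frac Nn\Big).
$$

*Proof.* For $\Pi\in\{\Pi_0,I\}$, put $e_\Pi=\langle G_1,\Pi G_2\rangle-\langle\Gamma,\Pi\Gamma\rangle$. Then $\nu(\tilde R-R)=e_{\Pi_0}-\tilde Re_I$ and $0\le\tilde R\le1$. It therefore suffices to bound $E|e_\Pi|/\nu$. With $\Delta_r=G_r-\bar G$ and $A=\Pi\bar G$,
$$
e_\Pi=\big(\langle\bar G,\Pi\bar G\rangle-\langle\Gamma,\Pi\Gamma\rangle\big)+\langle A,\Delta_1+\Delta_2\rangle+\langle\Delta_1,\Pi\Delta_2\rangle .\tag{7}
$$
Since $\|\bar G\|\le\sqrt\nu$ and $\|\bar G-\Gamma\|\le M/n$, the first term has modulus at most $C\sqrt\nu/n$.

*The covariance of one segment.* The covariance operator of $G_1$ is $\mathcal C=\mathcal C_0+\kappa_n/n$. Here $\mathcal C_0$ is its value for a Gaussian process with the same $\Gamma$, and $\kappa_n$ is defined like $\kappa$ with the extra weight $(1-\rho/n)_+$. Thus $\|\kappa_n-\kappa\|\le C/n$.

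Put $\phi=\|\sum_u|\Gamma(u)|\,\|$, with absolute values taken entrywise. Splitting the sum at $\ell=\lceil\nu^{-1/5}\rceil$ and using $\nu\le M^2$ gives
$$
\phi\le\sqrt{(2\ell+1)\nu}+M\ell^{-2}\le C\nu^{2/5}.
$$
The covariance matrix of the stacked vector $(Y_1,\dots,Y_n)$ has operator norm at most $\sup_\omega\|2\pi f(\omega)\|_F\le d\phi$. The variable $\langle A,G_1\rangle$ is a quadratic form in this vector, whose matrix has squared Frobenius norm at most $\|A\|^2/(nd^2)$. The Gaussian variance formula gives $\langle A,\mathcal C_0A\rangle\le2\phi^2\nu/n$. Consequently
$$
E\langle A,\Delta_r\rangle^2\le C\big(\nu^{9/5}/n+\Lambda\nu^2/n+\nu/n^2\big).\tag{8}
$$

Next let $F(\omega,\lambda)=EJ_1(\omega)J_1(\lambda)^\top$. Its norm is at most $\phi$ at each point, and its mean square norm over $[-\pi,\pi]^2$ is at most $\nu/n$ by Parseval. The Fourier transform of $\mathcal C_0$ is a sum of two tensor products of values of $F$ at $(\pm\omega,\pm\lambda)$. Hence $\|\mathcal C_0\|\le2\phi\sqrt{\nu/n}$, and Theorem 2.4 gives
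$$
\|\mathcal C\|\le C\big(\nu^{9/10}/\sqrt n+\nu N/n+n^{-2}\big).\tag{9}
$$

*Dependence between the segments.* We claim that
$$
E\langle\Delta_1,\Pi\Delta_2\rangle^2\le\|\mathcal C\|^2+Cn^{-4}.\tag{10}
$$
Let $U_r$ be the centered $(i,j)$ entry of $J_rJ_r^*$ at frequency $\omega$, and let $U_r'$ be the centered $(i',j')$ entry at frequency $\lambda$. The left side of (10) is obtained from
$$
|EU_1U_1'|^2+E[U_1\bar U_2]\,E[U_1'\bar U_2']+E[U_1\bar U_2']\,E[U_1'\bar U_2]+\operatorname{cum}(U_1,U_1',\bar U_2,\bar U_2')
$$
by averaging over the channels and integrating against $d\omega\,d\lambda/4\pi^2$ over the frequencies retained by $\Pi$. The first term contributes at most $\|\mathcal C\|^2$.

By (1), a joint cumulant of $k\le8$ coordinates of $J_1$ and $J_2$ is $O(n^{1-k/2})$. If it is *mixed*, meaning that it involves both segments, then $\rho\ge n$ throughout its defining sum, and it is $O(n^{-1-k/2})$. Each covariance in the two middle terms is therefore $O(n^{-3})$.

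The last term is a sum of products of such cumulants, over the indecomposable partitions of a table with four rows of two transforms each (Brillinger, 1981, Theorem 2.3.2). Singletons contribute zero, and at least one block is mixed. A partition with $r\le4$ blocks, $r'$ of them mixed, contributes $O(n^{r-4-2r'})$. This is $O(n^{-4})$ unless $r'=1$ and $r\ge3$. The case $r'=1$, $r=4$ is impossible by parity.

In the remaining case $r'=1$, $r=3$, there are two unmixed blocks. By indecomposability, each has size two or three and meets both rows of its segment. In each such block, one of the variables $\omega,\lambda$ therefore occurs in exactly one transform. As a function of that variable, a block cumulant of size $k$ has $n$ Fourier coefficients, each $O(n^{-k/2})$. Its $L^2$ norm is $O(n^{1/2-k/2})$, which gains a factor $n^{-1/2}$ on the uniform bound. Cauchy–Schwarz applied to the two blocks improves $O(n^{-3})$ to $O(n^{-4})$. This proves (10).

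Finally, combine (7)–(10), divide by $\nu\ge1/d$, and use $\sqrt d\le N\le n$. ∎

### Proof of Lemma 3.1

We have $\|2\pi f\|_F^2/d=g^2+2\sigma_1g+\sigma_2$, where $g=1+\tau\cos m\omega$. Therefore
$$
R=\frac{b-a}{\pi}+\frac{2\tau(1+\sigma_1)\beta_m+\tau^2\beta_{2m}/2}{1+\tau^2/2+2\sigma_1+\sigma_2}.
$$
The numerator has modulus at least $\tau|\beta_m|$, and the denominator lies in $[1,20]$. So $R$ is monotone in $\sigma_2$, and its ranges under the two priors are separated by $c\delta$. Adding $V$ cannot increase total variation. Le Cam's testing argument now gives the result. ∎

### Proof of Theorem 2.1

For the upper bound we may assume $N\le n$, since the risk is at most one. Theorem 2.4 gives $\langle A,\kappa A\rangle\le\nu\|\kappa\|\le CN\nu^2$. Apply Lemma A.2 with $\Lambda=CN$.

For the lower bound, use Scheme 1. Cumulants of $W$ involving different times vanish. At a single time, a compound Poisson cumulant is the rate times the corresponding moment of a jump. For even $k\geq4$, it is thus at most
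$$
N^{-1}(N/\sqrt d)^{k/2}\le B_k^{k-2},
$$
by the definition of $N$. Hence Assumption 1 holds.

Here $\sigma_1=d^{-1/2}$ and $\sigma_2=1/d+x^2(1-1/d)$. Compare $x=1/2$ with $x=1/2+\delta$, where $\delta=\frac14\min\{1,\sqrt{N/T}\}$. The values of $\sigma_2$ differ by at least $\delta/2$. Even if the type of every spike is revealed, the Kullback–Leibler divergence is at most $4\delta^2T/N\le1/4$. Pinsker's inequality and Lemma 3.1 complete the proof. ∎

In this scheme $\nu\asymp1/d$, and every entry of $\kappa(0,0)$ is at least $N/(2d)$. This proves the sharpness asserted after Theorem 2.4.

### Proof of Theorem 2.2

*Upper bound.* Again assume $N\le n$, and let $A$ be $\bar G$ or $\Pi_0\bar G$. The Fourier transform of $\bar G$ is a Fejér mean of $2\pi f$, so the transform of $A$ has operator norm at most $M$. For any taper length $L$,
$$
|\langle A,S(Z,Z)\rangle|\le Md^{-2}\sum_t|Z_t|^2 .
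$$
The channels have bounded fourth moments, so $\langle A,S(Z,Z)\rangle$ has variance at most $CL^2/d^2$. This variance equals $\langle A,K_4A\rangle$ plus the corresponding Gaussian variance, which is nonnegative. Lemma A.1 and $\nu\ge1/d$ give
$$
\langle A,\kappa A\rangle\le C(L/d^2+\nu/L^2)\le C\nu^2(L+d/L^2).
$$
Take $L=\lceil d^{1/3}\rceil$ and apply Lemma A.2 with $\Lambda=Cd^{1/3}$.

*The term $\sqrt d/T$.* In Scheme 2, compare $\lambda_i\equiv1$ with the prior that independently sets each pair $(\lambda_{2l-1},\lambda_{2l})$ to $(1+\delta,1-\delta)$ or $(1-\delta,1+\delta)$, with equal probabilities. Take $\delta^2=\frac12\min\{1,\sqrt D/T\}$.

The $W_t$ are independent, with cumulants at most $\sum_i\lambda_i/D=1$ in modulus. The nonzero eigenvalues of $\Sigma$ are the $\lambda_i$. Thus both assumptions hold, $\sigma_1$ is unchanged, and $\sigma_2$ increases by at least $\delta^2/2$.

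If all draws are revealed, the total counts of the $D$ patterns are sufficient. They are independent Poisson variables with means $T\lambda_i/D$. The chi-squared divergence of their mixture from the null satisfies
$$
1+\chi^2=\cosh(2\delta^2T/D)^{D/2}\le\exp(\delta^4T^2/D)\le e^{1/4}.
$$
Lemma 3.1 gives $\mathcal R_2\ge c\min\{1,\sqrt d/T\}$. The two spectra differ by $\delta^2D/4\pi^2$ in squared Frobenius norm at every frequency, which proves the testing statement of Section 4.

*The term $d^{1/6}/\sqrt T$.* In Scheme 3, the cumulant generating function of $W$ is
$$
\tfrac18\sum_t|\alpha_t|^2+\log E\exp\Big(\tfrac18\sum_t\theta_t\,\alpha_t^\top H\alpha_t\Big).
$$
A cumulant of order $k=2p\ge4$ is therefore a sum over the $(2p-1)!!\le p^p$ pairings of its arguments. A pairing contributes only if the times agree within each pair. If these times are $s_1,\dots,s_p$, the contribution has modulus at most $4^{-p}D^{-p/2}|\operatorname{cum}(\theta_{s_1},\dots,\theta_{s_p})|$.

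We use the following bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). The joint cumulant of $p$ variables bounded by one is at most $2^{p-1}$ times the number of spanning trees of their dependency graph, in modulus. Here two variables are adjacent when $|s_l-s_{l'}|<L$.

There are $p^{p-2}$ trees on $p$ labeled vertices. With one time fixed, each tree admits at most $(2L)^{p-1}$ choices of the others, and all of them have $1+\rho^2\le p^2L^2$. The left side of (1) is thus at most
$$
p^p\,4^{-p}D^{-p/2}\cdot p^2L^2\cdot2^{p-1}p^{p-2}(2L)^{p-1}=\tfrac14p^{2p}L^{p+1}D^{-p/2}\le k^{k-2},
$$
because $L\le D^{1/3}$ and $(p+1)/3\le p/2$. So Assumption 1 holds.

Since $\Sigma=(I+e^{-x}H)/4$, Assumption 2 holds as well, with $\sigma_1=1/4$ and $\sigma_2=(1+e^{-2x}D/d)/16$. Compare $x=1$ with $x=1+\delta$, where $\delta=\frac12\min\{1,\sqrt{L/T}\}$. The data depend on $x$ only through $T+L-1$ of the variables $e_t$. Their Kullback–Leibler divergence is at most $(T+L)\delta^2/L\le1/2$. Pinsker's inequality and Lemma 3.1 give $\mathcal R_2\ge c\min\{1,d^{1/6}/\sqrt T\}$. ∎

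### Proof of Theorem 2.3

We may assume $\varepsilon<1/(q+6)$. Implied constants in this proof may depend on $q$ and $\varepsilon$. Under the null, the $W_t$ are independent and uniform on $\{\pm1\}^d$, so $\sigma_1=\sigma_2=1$. A random sign has $k$th cumulant at most $2(k-1)!\le2k^{k-2}$ in modulus, by Cauchy's estimate for $\tanh$ on the unit circle. The null therefore satisfies both assumptions. The alternative is Scheme 4.

*Step 1: the covariance.* A given time is covered by a word with probability $\gamma=\frac12(1-\frac1{2L})^{2L-2}\in[\frac1{2e},\frac12]$. Hence $\Sigma=(1-\gamma)I+\gamma\hat\Sigma$, where $\hat\Sigma$ is the average of $zz^\top$ over the $DL$ letters. This matrix has trace $d$ and rank at most $d/2$. It follows that $\sigma_1=1$ and $\sigma_2\ge1+\gamma^2$.

The largest eigenvalue of a sample covariance matrix of independent signs tends to $(1+\sqrt y)^2$ when the ratio of dimension to sample size tends to $y$ (Yin, Bai and Krishnaiah, 1988). Here $y=2$, so $\|\Sigma\|_{\rm op}\le4$ with probability tending to one.

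*Step 2: moments.* For nonempty channel sets $Q_1,\dots,Q_r$ of total size at most $q$, consider the average of
$$
\prod_{s=1}^r\prod_{j\in Q_s}(z_{i,l_s})_j
$$
over all words $i$ and all distinct $l_1,\dots,l_r$. Two terms are orthogonal unless they use the same word and the same set of letters. So this average has second moment $O(D^{-1}L^{-r})$ over the choice of dictionary.

A polynomial $X$ of degree at most $q$ in independent signs satisfies $\|X\|_{L^v}\le(v-1)^{q/2}\|X\|_{L^2}$ for $v\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $v>q/\varepsilon$, and apply Markov's inequality and a union bound over the $O(d^q)$ choices of sets. With probability tending to one, all these averages are at most $\eta L^{-r/2}$ in modulus, where $\eta=d^\varepsilon D^{-1/2}=o(1)$. Call a dictionary *good* if this holds and $\|\Sigma\|_{\rm op}\le4$.

Fix a good dictionary. For a nonempty set $\mathcal S$ of at most $q$ sites $(j,t)$, let $m(\mathcal S)=E\prod_{(j,t)\in\mathcal S}W_{j,t}$. The random signs force $m(\mathcal S)=0$ unless every time carries an even number of sites of $\mathcal S$. Given the starting times, the expectation factors over word occurrences and uncovered times. Each factor involving $\mathcal S$ is zero or one of the averages above. Thus
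$$
|m(\mathcal S)|\le\eta L^{-r/2}\quad\text{if $\mathcal S$ involves $r$ distinct times.}\tag{11}
$$

*Step 3: cumulants.* Because $W$ is $\pm1$-valued, its cumulant generating function on any finite set of sites is
$$
\sum_{(j,t)}\log\cosh\alpha_{j,t}+\log\Big(1+\sum_{\mathcal S\ne\emptyset}m(\mathcal S)\prod_{(j,t)\in\mathcal S}\tanh\alpha_{j,t}\Big).
$$
The first sum is the generating function under the null. So a cumulant of order $k\le q$ differs from its null value by a bounded linear combination of products $m(\mathcal S_1)\cdots m(\mathcal S_l)$, where the union of the $\mathcal S_i$ is the set of its sites. If $r$ distinct times occur, the difference is $O(\eta L^{-r/2})$ by (11). It vanishes unless $r\le q/2$.

Given the dictionary, $W_t$ is a function of independent variables attached to times within $2L$ of $t$. The cumulant therefore also vanishes unless $\rho\le4qL$. There are $O(L^{r-1})$ such tuples $\mathbf t$ with $t_k=0$ and $r$ distinct values. The weighted sum in (1) thus exceeds its null value by at most
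$$
O(\eta L^{q/4+1})=O\big(d^{\varepsilon-1/2}L^{(q+6)/4}\big)=o(1).
$$
For large $d$, every good dictionary satisfies Assumptions 1 and 2.

*Step 4: indistinguishability.* At most $T/L+2$ word occurrences meet $\{1,\dots,T\}$. The probability that two of them use the same word is at most
$$
(T/L+2)^2/D=O\big(T^2/(dL)+L/d\big)=o(1).
$$
Conditionally on no repetition, and after averaging over the dictionary, $W_1,\dots,W_T$ are independent and uniform. The mixture law is therefore within $o(1)$ of the null in total variation. Restricting the prior to good dictionaries changes it by $o(1)$. Lemma 3.1 with $\delta=(2e)^{-2}$ completes the proof. ∎
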